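# The price of heavy tails in subgroup analysis: sharp minimax rates under an unknown normal scale mixture

Claude

*Autonomous unpublished manuscript*

Robust subgroup analysis seeks the number, effects and proportions of latent subgroups without specifying the error distribution. We determine how accurately this can be done when the error is an unknown scale mixture of normal distributions with bounded median variance. We assume known bounds on the effects, on the gaps between them and on the proportions. Membership, errors and covariates are independent, the $p$ covariates are centered, nondegenerate and sub-Gaussian, and the number $q$ of active covariates satisfies $q\log p\le n^{2/3}$. A minimum distance estimator selects the number of subgroups consistently and estimates the effects and proportions at the rate $n^{-1/2}\exp\{C(\log n)^{2/3}\}$. If the parameter set admits a majority subgroup flanked symmetrically by two others, no estimator improves on this rate except in the constant $C$. We also find the exact constant locally. Suppose that a baseline error with characteristic function $\exp\{-(b+o(1))|t|^\gamma\}$ is contaminated by outliers of arbitrary variance. At an interior subgroup configuration whose index $\tau$, defined below, is positive, the minimax rate is $n^{-1/2}\exp\{(\Psi+o(1))(\log n)^{\gamma/(1+\gamma)}\}$, with $\Psi$ an explicit function of $b$, $\gamma$ and $\tau$. The estimator attains this rate without knowing any of the three.

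**KEYWORDS**
analytic continuation, heavy tails, minimax rate, scale mixture, subgroup analysis

## 1 | INTRODUCTION

Patients with the same diagnosis often fall into unobserved subgroups with different mean responses. Ma and Huang proposed finding these subgroups by fusing subject-specific intercepts with a concave penalty.[1] Zhang et al extended the approach to median regression,[2] and Cheng et al to general robust losses and high-dimensional covariates.[3] Its appeal is that neither the number of subgroups nor the error distribution has to be specified.

The central guarantee in this literature is that the oracle estimator, which knows every membership, is a local minimizer of the objective. When the gaps between subgroups are fixed and the errors are unbounded, however, a positive fraction of subjects is misclassified by any method. The guarantee then does not say what can be learned from the data. The attainable targets are the number of subgroups, their effects and proportions, and the Bayes classification rule. How accurately these can be estimated under unknown heavy-tailed errors is the subject of this article.

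Mixture theory answers part of the question. Optimal rates are available for a known or finite-dimensional error family.[4–6] For an unknown symmetric error and a known number of components, Bordes et al, Hunter et al, and Butucea and Vandekerkhove constructed estimators for identifiable configurations.[7–9] Symmetry alone is not enough, since a symmetric configuration cannot be told apart from a single group.[8] This rules out both configurations simulated by Cheng et al.

The three error laws in those simulations (normal, Student $t$ and contaminated normal) have more structure: each is a scale mixture of normals.[10] We leave the mixing law unspecified. Identifiability of normal mixtures with random location and scale has been studied by Ritov and by Nguyen and Nguyen,[11,12] and Ritov showed that generalized maximum likelihood can be inconsistent. Han et al studied the estimation of a single mean under unknown variances.[13] To our knowledge, the optimal rate for several separated subgroups has not been determined.

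We make three contributions, under Assumptions 1–3 below. First, one estimator learns the subgroup structure at the rate $n^{-1/2+o(1)}$, uniformly over all separated configurations, without moment conditions on the errors. Second, the factor $n^{o(1)}$ cannot be removed, and at the difficult configurations it exceeds every power of $\log n$. We determine its logarithm, including the leading constant, from the complex zeros of the characteristic function of the subgroup effects. Third, the loss is caused by heavy tails. With known regression coefficients and a known bound on the variances, the root-$n$ rate is attainable.

Several tools are borrowed. Characteristic functions were used for semiparametric mixtures by Butucea and Vandekerkhove.[9] Stability of analytic continuation is classical,[14] and complex-analytic minimax bounds were developed by Polyanskiy and Wu.[15] Our lower bound uses the logarithmic frequency scale of McWhirter and Pike[16] and a Gaussian-regularized sinc kernel.[17]

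## 2 | METHODS

Consider $2n$ independent and identically distributed subjects with

$$
y_i=\mu_i+x_i^T\beta+\varepsilon_i,\qquad \mu_i\sim G=\sum_{k=1}^K w_k\delta_{\alpha_k},\qquad \varepsilon_i=\sqrt{V_i}\,Z_i. \tag{1}
$$

Here $\alpha_1<\dots<\alpha_K$, $Z_i\sim N(0,1)$, and $V_i$ has law $H$ on $[0,\infty)$. The variables $\mu_i,x_i,V_i,Z_i$ are independent, and $K,G,H,\beta$ are unknown.

**Assumption 1.** $G$ belongs to the set $\mathcal G$ defined by $|\alpha_k|\le M$, $\alpha_{k+1}-\alpha_k\ge\Delta$ and $w_k\ge w_{\min}$, for known positive constants $M,\Delta,w_{\min}$.

**Assumption 2.** $H([0,\sigma^2])\ge1/2$ for a constant $\sigma$, which need not be known.

**Assumption 3.** $Ex_i=0$. For a constant $C_0$ and all unit vectors $u$, $E\exp\{(u^Tx_i)^2/C_0\}\le2$ and $E(u^Tx_i)^2\ge1/C_0$. The vector $\beta\in\mathbb R^p$ has at most $q\ge1$ nonzero entries, $p\ge2$, and $q\log p\le n^{2/3}$.

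The characteristic functions of $\mu_i$ and $\varepsilon_i$ are

$$
g(z)=\sum_k w_ke^{i\alpha_kz},\qquad \varphi_H(z)=\int e^{-vz^2/2}\,dH(v).
$$

We first compute a pilot estimate from half of the sample:

$$
\tilde\beta\in\arg\min_{\beta}\ \frac1n\sum_{i=n+1}^{2n}\rho(y_i-x_i^T\beta)+\lambda\|\beta\|_1,\qquad \rho(t)=\sqrt{1+t^2}.
$$

Let $\hat f(t)=n^{-1}\sum_{i\le n}\exp\{it(y_i-x_i^T\tilde\beta)\}$, and define

$$
\|D\|^2=\int_0^\infty|D(t)|^2(1+t)^{-8}\,dt.
$$

The estimator $(\hat G,\hat H)$ minimizes

$$
\|\hat f-g\,\varphi_H\| \tag{2}
$$

over $G\in\mathcal G$ and all laws $H$ on $(0,\infty)$, up to an additive $O(n^{-1/2})$. The number of atoms of $\hat G$ is denoted by $\hat K$.

### 2.1 | Computation

It suffices to take $G$ in a $1/n$-net of $\mathcal G$ for the Wasserstein distance, and to support $H$ on a grid of mesh $1/n$ in $\log v\in[-\log n,2\log n]$. These restrictions change the infimum of (2) by $O(n^{-1/2})$ and give a measurable estimator. For each $G$, minimization over $H$ is a convex quadratic program. The number of programs is polynomial in $n$, with an exponent that grows with $1/w_{\min}$.

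### 2.2 | Selection of tuning parameters

We take $\lambda=(\log n)^{1/8}\sqrt{\log p/n}$. Apart from $\mathcal G$, the procedure requires no other input.

## 3 | ASYMPTOTIC PROPERTIES

Let $W$ be the first Wasserstein distance. If two members of $\mathcal G$ satisfy $W<w_{\min}\Delta/4$, then each atom of one lies within $\Delta/4$ of exactly one atom of the other. They therefore have the same $K$, and $W$ is comparable to the Euclidean distance between their effects and proportions.

**Theorem 1.** *There is a constant $C=C(\mathcal G,\sigma)$ such that, uniformly under Assumptions 1–3,*

$$
P\Big(\hat K=K\ \text{ and }\ W(\hat G,G)\le n^{-1/2}\exp\{C(\log n)^{2/3}\}\Big)\to1.
$$

The exact rate depends on the configuration through one number.

**Definition.** Let $\tau(G)$ be the supremum of those $\tau>0$ for which some ratio

$$
r(z)=\frac{\sum_k u_kw_ke^{i\alpha_kz}}{g(z)},\qquad u_1,\dots,u_K\in\mathbb C, \tag{3}
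$$

is nonconstant, is real on the real line, and has no pole in $|\operatorname{Im}z|<\tau$. Set $\tau(G)=0$ if there is no such $\tau$.

By Lemma A5, a nonconstant ratio has a pole at a zero of $g$. These zeros lie in a horizontal strip, so $\tau(G)<\infty$. A real ratio represents a change in $G$ that a change in the error law can imitate. Only its poles reveal the difference.

Fix a baseline variance law $H_0$ with

$$
-\log\varphi_{H_0}(t)\sim b\,t^\gamma\quad(t\to\infty),\qquad b>0,\quad0<\gamma\le2. \tag{4}
$$

For $0<\omega<1/2$, let $\mathcal H(H_0,\omega)$ consist of the laws of $V_0+V_1$, where $V_0\sim H_0$ and $V_1\ge0$ are independent and $P(V_1>0)\le\omega$. Thus up to a fraction $\omega$ of the subjects are outliers with arbitrarily inflated variances. Assumption 2 holds on this class for some $\sigma$.

For $G_0\in\mathcal G$, put $\mathcal G_n=\{G\in\mathcal G:W(G,G_0)\le n^{-1/4}\}$ and

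$$
L_n=(\log n)^{\gamma/(1+\gamma)},\qquad
\Psi=(1+\gamma)\,b^{1/(1+\gamma)}\left\{\frac{2\tau(G_0)}{\pi\gamma}\right\}^{\gamma/(1+\gamma)}.
$$

We call $G_0$ *interior* if the inequalities in Assumption 1 are strict.

**Theorem 2.** *Suppose that (4) and Assumption 3 hold. Fix $\zeta>0$, and take suprema over $G\in\mathcal G_n$ and $H\in\mathcal H(H_0,\omega)$.*

*(a) The estimator (2) satisfies*

$$
\sup P\Big(W(\hat G,G)>n^{-1/2}e^{(\Psi+\zeta)L_n}\Big)\to0.
$$

*(b) If $G_0$ is interior and $\tau(G_0)>0$, then every estimator $\check G$, even one that knows $\beta$, satisfies*

$$
\liminf_{n\to\infty}\ \sup P\Big(W(\check G,G)>n^{-1/2}e^{(\Psi-\zeta)L_n}\Big)\ge\frac12.
$$

The constant comes from a trade-off. When $\tau(G_0)>0$,

$$
\Psi L_n=\min_{T>0}\left\{\frac{2\tau(G_0)\log n}{\pi T}+bT^\gamma\right\}. \tag{5}
$$

The first term is the cost of continuing the empirical characteristic function from the real frequency $T$ to the complex point $T+i\tau(G_0)$. The second is the attenuation by the noise at that frequency.

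**Corollary 1.** *If $w_{\min}<1/4$ and $\Delta<M$, the rate in Theorem 1 is minimax up to the value of $C$.*

This follows from Theorem 2(b) with $H_0=\delta_{\sigma^2}$ and the three-subgroup example of Section 4. The next two results identify what causes the loss.

**Theorem 3.** *Suppose that the characteristic function of $G_0\in\mathcal G$ has no conjugate pair of nonreal zeros. Then, uniformly over $G\in\mathcal G_n$ under Assumptions 2 and 3,*

$$
P\big(W(\hat G,G)\le n^{-1/2}(\log n)^{K+1}\big)\to1.
$$

**Proposition 1.** *If $\beta$ is known and $V_i\le\bar v$ for a known constant $\bar v$, then some estimator has $W$-error $O_P(n^{-1/2})$, uniformly over $G\in\mathcal G$ and $H$.*

Finally, let $f_{\hat H}$ be the fitted error density. Assign a new subject to the subgroup maximizing $\hat w_k f_{\hat H}(y-x^T\tilde\beta-\hat\alpha_k)$.

**Corollary 2.** *Under Assumptions 1–3, for fixed $G$ and $H$ with $H(\{0\})=0$, the conditional misclassification probability of this rule converges in probability to the Bayes risk for known $(\beta,G,H)$.*

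Theorem 2(b) is proved in Appendix B and the remaining results in Appendix A.

## 4 | EXAMPLES

For $K\le2$, the zeros of $g$, if any, lie on one horizontal line. Theorem 3 therefore applies.

Now take effects $(-a,0,a)$ with proportions $(w,1-2w,w)$, so that $g(z)=1-2w+2w\cos(az)$. If $w\ge1/4$, all zeros are real and Theorem 3 again applies. This includes the equal proportions used by Cheng et al.[3]

If $w<1/4$, the middle subgroup is a majority. All zeros then lie on the two lines $\operatorname{Im}z=\pm\tau$, where

$$
\tau=\frac1a\operatorname{arccosh}\frac{1-2w}{2w}.
$$

The ratio $1/g$ is of the form (3), and every nonconstant ratio has a pole on these lines. Hence $\tau(G)=\tau>0$, and the rate changes qualitatively when the middle proportion passes one half.

**TABLE 1** Leading term of $\log(\sqrt n\times\text{minimax error})$ in Theorem 2

| Baseline error | $\gamma$ | $b$ | $\Psi L_n$ |
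|---|---|---|---|
| Normal with standard deviation $s$ | $2$ | $s^2/2$ | $\frac32(2s\tau\log n/\pi)^{2/3}$ |
| $s$ times Student $t_\nu$ | $1$ | $s\sqrt\nu$ | $(8s\sqrt\nu\,\tau\log n/\pi)^{1/2}$ |
| Logistic with scale $s$ | $1$ | $\pi s$ | $(8s\tau\log n)^{1/2}$ |

## 5 | DISCUSSION

For separated subgroups and normal scale mixture errors, the goal of robust subgroup analysis is achievable at nearly the parametric rate, although individual memberships cannot be recovered exactly. High-dimensional covariates do not affect the rate under Assumption 3. To second order, the pilot error acts as extra normal noise, which the unknown variance law absorbs.

The results have limits. They require a known set $\mathcal G$, centered covariates, and independence between membership, variance and covariates. They are asymptotic, and the constant in Theorem 1 comes from a compactness argument. If $\tau(G_0)=0$ but $g$ has conjugate nonreal zeros, Theorem 2(a) gives $n^{-1/2}e^{o(L_n)}$ and we do not determine the exact order. We have not studied finite-sample performance, and a fast algorithm for (2) remains to be developed.

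## APPENDIX A | UPPER BOUNDS

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$.

### A.1 | Reduction to a deterministic problem

**Lemma A1.** *With probability tending to one, uniformly, $\|\tilde\beta-\beta\|_2\le Cn^{-1/6}(\log n)^{1/8}$.*

*Proof.* We use the standard argument for Lipschitz losses.[18] Put $e=\mu+\varepsilon$ and $Q(u)=E\{\rho(e-x^Tu)-\rho(e)\}$, with empirical version $Q_n$. The linear term of $Q$ vanishes because $x$ is centered and independent of $e$. Also, $\rho''$ is bounded below on bounded sets, and $P(|e|\le M+\sigma)\ge1/3$. Assumption 3 and convexity give

$$
Q(u)\ge c_1\min(\|u\|_2^2,\|u\|_2).
$$

Let $R=8\lambda q/c_1$. By symmetrization and contraction, $E\sup_{\|u\|_1\le R}|Q_n-Q|\le CR\sqrt{\log p/n}$. The supremum is therefore at most $\lambda R/4$ with probability tending to one.

On this event, take $u$ on the segment from $0$ to $\tilde\beta-\beta$ with $\|u\|_1\le R$. Convexity of the objective gives

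$$
Q(u)+\lambda\|u\|_1\le\lambda R/4+2\lambda\sqrt q\,\|u\|_2.
$$

Since $\lambda^2q\to0$, this forces $\|u\|_2\le1$, and then $c_1\|u\|_2^2/2+\lambda\|u\|_1\le\lambda R/2$. Thus the segment never reaches $\|u\|_1=R$, and $\|\tilde\beta-\beta\|_2^2\le C\lambda^2q$. ∎

Condition on $u=\tilde\beta-\beta$ and let $v_n=E(x^Tu)^2$. Taylor's formula gives

$$
|Ee^{-itx^Tu}-e^{-v_nt^2/2}|\le C|t|^3\|u\|_2^3.
$$

The function $\varphi(t)=\varphi_H(t)e^{-v_nt^2/2}$ is again the characteristic function of a scale mixture. Write $\hat g,\hat\varphi$ for the fitted characteristic functions and put $D=g\varphi-\hat g\hat\varphi$.

Conditionally on $u$, $E\|\hat f-E\hat f\|^2\le1/n$. Hence, with probability tending to one uniformly,

$$
\|D\|\le\epsilon:=n^{-1/2}\log n,\qquad v_n\le n^{-1/4},\qquad \varphi(t)\ge\tfrac12e^{-(\sigma^2+1)t^2/2}. \tag{A1}
$$

We work on this event and take $n$ large.

### A.2 | Scale mixtures at complex frequencies

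The functions $\varphi,\hat\varphi$ are holomorphic and bounded by one in $|\arg z|<\pi/4$, and are continuous up to the boundary.

**Lemma A2.** *Fix $Y>0$. For $0<|y|\le\min(Y,t/4)$,*

$$
|D(t+iy)|\le C(1+t)^4|y|^{-1/2}\epsilon^{1-4|y|/(\pi t)}.
$$

*Proof.* Suppose $y>0$. The function $F(z)=e^{iMz}D(z)/(1+z)^4$ is bounded by $2$ in $0<\arg z<\pi/4$. At $t+iy$, the positive axis has harmonic measure $1-\theta$, where

$$
\theta=(4/\pi)\arctan(y/t)\le4y/(\pi t)<1/2.
$$

On that axis, harmonic measure has density at most $1/(\pi y)$, by comparison with the half-plane. Subharmonicity and Jensen's inequality yield

$$
\log|F(t+iy)|\le\theta\log2+\frac{1-\theta}{2}\log\frac{\epsilon^2}{(1-\theta)\pi y}.
$$

This is the claim. For $y<0$, use $e^{-iMz}$. ∎

The singularity $|y|^{-1/2}$ is integrable, so we may apply the area mean value property. Discs of radius $\eta/2$ give, for fixed $Y,\eta>0$ and large $t$,

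$$
|D(t+iy)|\le Ct^4\epsilon^{1-4(Y+\eta)/(\pi t)}\qquad(|y|\le Y). \tag{A2}
$$

Discs of radius $1/\log n$ give, for fixed $t_0>0$,

$$
|D(z)|\le C\epsilon\sqrt{\log n}\qquad(|z-t_0|\le2/\log n). \tag{A3}
$$

**Lemma A3.** *With $\ell=4/(\Delta w_{\min})$ and $t\ge0$,*

$$
\hat\varphi(t)\ge c\,\varphi(t+\ell)-C(1+t)^4\epsilon.
$$

*The same holds with $\varphi$ and $\hat\varphi$ exchanged.*

*Proof.* Expanding the square shows that $\ell^{-1}\int_t^{t+\ell}|g|^2\ge\sum w_k^2-2/(\Delta\ell)\ge w_{\min}/2$. Apply the triangle inequality in $L^2[t,t+\ell]$, using $|\hat g|\le1$ and the monotonicity of $\varphi,\hat\varphi$. ∎

Let $m(t)$ be the mean of the variance law of $\varphi$ after tilting it by $e^{-vt^2/2}$. Define $\hat m$ similarly. As a function of $s=t^2/2$, $m$ is the derivative of the concave function $-\log\varphi$. It is therefore nonnegative and nonincreasing, with

$$
m(t)\le2t^{-2}\log\{1/\varphi(t)\}. \tag{A4}
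$$

**Lemma A4.** *Fix $R\ge1$ and $0<\eta\le1$, and let $T$ be large. Suppose that $m+\hat m$ decreases by at most $\eta/(180R^2)$ on $[T,(1+\eta)T]$. Then this interval contains a point $t$ such that, on $|z-t|\le R$, neither $\varphi$ nor $\hat\varphi$ vanishes, and*

$$
|\varphi(z)|\ge\tfrac12\varphi(t)e^{-3RTm(t)}.
$$

*Proof.* Put $d=3RT$. In the variable $s$, the interval contains at least $\eta T/(12R)$ disjoint subintervals of length $2d$. On one of them, $m+\hat m$ decreases by at most $1/(5d)$. Let $t^2/2$ be its center, and let $V$ have the tilted law at $t$.

Integrating the derivative of $-\log\varphi$ gives $Ee^{\pm d(V-m(t))}\le e^{1/5}$. Since $e^x-1-x\le2(\cosh x-1)$, every complex $\xi$ with $|\xi|\le d$ satisfies

$$
|Ee^{-\xi(V-m(t))}-1|\le2(e^{1/5}-1)<1/2.
$$

Take $\xi=(z^2-t^2)/2$, for which $|\xi|\le d$ and $\varphi(z)=\varphi(t)Ee^{-\xi V}$. The same argument applies to $\hat\varphi$. ∎

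### A.3 | Exponential sums

We use the following *division principle*. Suppose that $a_j,b_j$ are holomorphic on sets exhausting a domain, and that $b_j\to b\not\equiv0$ and $a_jb_j$ converge locally uniformly. Then $a_j$ converges locally uniformly to a holomorphic function. To see this, apply Cauchy's formula on circles avoiding the zeros of $b$.

**Lemma A5.** *Let $g_*(z)=\sum c_ke^{i\alpha_kz}$ with distinct real $\alpha_k$ and nonzero $c_k$, and let*

$$
r(z)=\sum(a_k+b_kz)e^{i\alpha_kz}\big/g_*(z).
$$

*If $r$ is holomorphic in an open horizontal strip, it is $O(1+|z|)$ in each closed substrip. If $r$ is entire, it is a polynomial of degree at most one. In that case it is constant if all $b_k=0$.*

*Proof.* Along any real sequence $x_j$, a subsequence of $g_*(x_j+\cdot)$ converges to a nonzero exponential sum. The translated numerators, divided by $1+|x_j|$, also converge along a subsequence. The division principle gives the first claim.

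For large $|\operatorname{Im}z|$, one extreme term dominates $g_*$, so $r=O(1+|z|)$ there too. Liouville's theorem and comparison of coefficients give the rest. ∎

**Lemma A6.** *(a) There are $R\ge1$ and $c>0$ such that*

$$
\sup_{z\in U}|g(t+z)-h(z)\hat g(t+z)|\ge c\,W(G,\hat G) \tag{A5}
$$

*for all $G,\hat G\in\mathcal G$ and real $t$. Here $U=\{|z|<R\}$, and $h$ is any holomorphic zero-free function on $U$ that is positive on the real axis.*

*(b) Fix $G_0\in\mathcal G$ and $\tau_1>\tau(G_0)$. For suitable $R,c$, (A5) holds with $U=\{|\operatorname{Re}z|<R,\ |\operatorname{Im}z|<\tau_1\}$, provided that $t\ge R$ and $W(G,G_0)+W(\hat G,G_0)\le1/(Rt)$.*

*Proof.* In either part, suppose that there is a counterexample with $R=j$ and $c=1/j$ for every $j$. Write its two translated sums as

$$
g_j(z)=\sum c_{jk}e^{i\alpha_{jk}z},\qquad \hat g_j(z)=\sum\hat c_{jk}e^{i\hat\alpha_{jk}z},
$$

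where $c_{jk}=w_{jk}e^{i\alpha_{jk}t_j}$, and similarly for $\hat c_{jk}$. Pass to subsequences throughout, so that the numbers of terms are fixed and all coefficients and frequencies converge. Denote the limits by $g_*=\sum c_ke^{i\alpha_kz}$ and $\hat g_*$.

*(a)* By the division principle, $h_j$ converges to an entire function $h$ with $g_*=h\hat g_*$. Hurwitz's theorem shows that $h$ has no zeros. Hadamard's factorization and positivity give $h(z)=e^{a+a'z}$ with $a,a'$ real.

Comparing exponents gives $a'=0$. In both sums the moduli of the coefficients add to one, so $a=0$. Thus $g_*=\hat g_*$, and

$$
d_j=\sum_k\big(|c_{jk}-\hat c_{jk}|+|\alpha_{jk}-\hat\alpha_{jk}|\big)\to0,\qquad 0<W(G_j,\hat G_j)\le Cd_j.
$$

Consequently,

$$
(g_j-\hat g_j)/d_j\to\dot g=\sum(\dot c_k+ic_k\dot\alpha_kz)e^{i\alpha_kz}\not\equiv0,
$$

with $\dot\alpha_k$ real. The normalization of the weights implies

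$$
\sum_k|c_k|\operatorname{Re}(\dot c_k/c_k)=0. \tag{A6}
$$

Since $g_j-h_j\hat g_j=o(d_j)$, the division principle shows that $(h_j-1)/d_j\to r=\dot g/g_*$. This limit is entire and real on the real line. By Lemma A5, $r=a+a'z$ with real coefficients. Hence $\dot c_k=ac_k$ and $i\dot\alpha_k=a'$. The second identity gives $a'=\dot\alpha_k=0$, and (A6) gives $a=0$. This contradicts $\dot g\not\equiv0$.

*(b)* Now $g_*=\hat g_*$ automatically, with $c_k=\lim w_ke^{i\alpha_kt_j}$, where $w_k,\alpha_k$ are the parameters of $G_0$. Because $t_j|\alpha_{jk}-\hat\alpha_{jk}|\to0$,

$$
|c_{jk}-\hat c_{jk}|\ge c\,t_j|\alpha_{jk}-\hat\alpha_{jk}|.
$$

As $t_j\to\infty$, the limit $\dot g$ above has $\dot\alpha_k=0$. As before, $r=\dot g/g_*$ is real on the real line, and it is now holomorphic in $|\operatorname{Im}z|<\tau_1$. The numbers $u_k=\dot c_k/c_k$ are not all equal, since a common value would be real and, by (A6), zero.

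Let $g_0$ be the characteristic function of $G_0$. We have

$$
g_*(z-t_j)\to g_0(z),\qquad \dot g(z-t_j)\to\sum u_kw_ke^{i\alpha_kz}.
$$

By the division principle, $r(z-t_j)$ converges to a nonconstant ratio (3) that is real on the real line and holomorphic in the same strip. This contradicts $\tau_1>\tau(G_0)$. ∎

### A.4 | Proofs of the main upper bounds

**Proof of Theorem 1.** Take $R$ from Lemma A6(a), and put $T_0=(\log n)^{1/3}$. By (A1), Lemma A3 and (A4), $m(T_0)+\hat m(T_0)\le C_1$.

Let $J=\lceil180R^2C_1\rceil$. One of the intervals $[2^jT_0,2^{j+1}T_0]$, $0\le j<J$, satisfies the hypothesis of Lemma A4 with $\eta=1$. At the resulting point $t$, apply Lemma A6(a) with $h(z)=\hat\varphi(t+z)/\varphi(t+z)$. Together with (A2), this gives

$$
cW(G,\hat G)\le\sup_{|z|<R}\frac{|D(t+z)|}{|\varphi(t+z)|}\le Ct^4\epsilon^{1-C/t}e^{Ct^2}.
$$

Since $t\asymp(\log n)^{1/3}$, the stated bound follows. It tends to zero, so $\hat K=K$. ∎

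**Proof of Theorem 2(a).** Fix $\tau_1>\tau(G_0)$ and $0<\eta\le1$. Let $T\asymp(\log n)^{1/(1+\gamma)}$ minimize (5) with $\tau_1$ in place of $\tau(G_0)$.

We have $(1-\omega)\varphi_{H_0}\le\varphi_H\le\varphi_{H_0}$. By (4), (A1) and both directions of Lemma A3,

$$
-\log\varphi(t)=(b+o(1))t^\gamma,\qquad-\log\hat\varphi(t)=(b+o(1))t^\gamma,
$$

uniformly on $[T/2,3T]$.

If $\gamma<2$, (A4) gives $m,\hat m=O(T^{\gamma-2})$ on $[T,2T]$. If $\gamma=2$, concavity in $s=t^2/2$ gives $m,\hat m=2b+o(1)$ there. In both cases $m+\hat m$ decreases by $o(1)$ on that interval, and $Tm=o(T^\gamma)$.

Take $R$ from Lemma A6(b), and apply Lemma A4 with radius $R+\tau_1$. We obtain $t\in[T,(1+\eta)T]$ such that $\varphi,\hat\varphi$ are zero-free on $t+U$ and

$$
\inf_{t+U}|\varphi|\ge\exp\{-(b+o(1))t^\gamma\}.
$$

By Theorem 1, both $G$ and $\hat G$ lie within $2n^{-1/4}$ of $G_0$. Lemma A6(b) therefore applies, and (A2) gives

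$$
\log\{\sqrt n\,W(G,\hat G)\}\le(1+o(1))\left\{\frac{2(\tau_1+\eta)\log n}{\pi T}+b(1+\eta)^\gamma T^\gamma\right\}.
$$

Choose $\tau_1$ close to $\tau(G_0)$, and then $\eta$ small. ∎

**Proof of Theorem 3.** Otherwise, (A1) holds along a sequence with $\delta=W(G,\hat G)>\epsilon(\log n)^K$. By Theorem 1, $\hat G$ lies within $2n^{-1/4}$ of $G_0$. Along a subsequence,

$$
(g-\hat g)/\delta\to\dot g=\sum(\dot w_k+iw_k\dot\alpha_kz)e^{i\alpha_kz}\not\equiv0,
$$

with real $\dot w_k,\dot\alpha_k$ and $\dot g(0)=0$. Consider the identity

$$
\frac{g-\hat g}{\delta}-\frac{D}{\delta\varphi}=\hat g\,\frac{\hat\varphi-\varphi}{\delta\varphi}. \tag{A7}
$$

By (A1) and Cauchy's estimate, $|\varphi|$ is bounded below in a fixed neighborhood of each $t_0>0$. Thus (A3) and (A7) show that $r=\dot g/g_0$ is real on the real line. Since $r(-t)=\overline{r(t)}$, it is even. Its nonreal poles would occur in conjugate pairs, so it has none.

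Let $t_0>0$ be a zero of $g_0$, of order $k$. Then $k\le K-1$. By Rouché's theorem, $\hat g$ has $k$ zeros within $O(n^{-1/(4k)})$ of $t_0$, counted with multiplicity. The right side of (A7) vanishes at these points.

By (A3) and Cauchy's formula, the divided differences of $D/(\delta\varphi)$ of order less than $k$ at these points are $O\{\epsilon(\log n)^k/\delta\}=o(1)$. Those of $(g-\hat g)/\delta$ converge to the Taylor coefficients of $\dot g$ at $t_0$. Hence $\dot g$ vanishes to order at least $k$ there.

It follows that $r$ is entire. By Lemma A5 it has degree at most one. It is even and $r(0)=0$, so $r=0$, a contradiction. ∎

**Proof of Proposition 1.** Restrict the fitted variance law to $[0,\bar v]$, so that $m,\hat m\le\bar v$. The pigeonhole argument for Theorem 1 now works with a large constant $T_0$. Lemmas A4 and A6(a) give, for a constant $R_1$,

$$
W(G,\hat G)\le C\sup_{|z|\le R_1}|D(z)|\le C\|D\|_{L^2(|z|\le2R_1)}.
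$$

Use the last norm in (2), with the known $\beta$. The residuals are uniformly sub-Gaussian, so their empirical characteristic function has mean squared error $O(1/n)$ on this disc. ∎

**Proof of Corollary 2.** By Theorem 1 and (A1), $\|g(\hat\varphi-\varphi_H)\|\to0$ in probability. The real zeros of $g$ are isolated and $\hat\varphi$ is monotone. Thus $\hat\varphi\to\varphi_H$ pointwise and $\hat H\to H$ weakly, in probability.

The map $v\mapsto N(0,v)$ is continuous in total variation for $v>0$, and translation is continuous in $L^1$. The fitted and the actual joint laws of membership and residual therefore both converge in total variation to the joint law of membership and $\mu+\varepsilon$. The rule is Bayes for the fitted law, so its risk converges to the Bayes risk. ∎

## APPENDIX B | LOWER BOUND

We prove Theorem 2(b). As $\beta$ is known, it suffices to consider the observations $\mu_i+\varepsilon_i$. Write $g$ for the characteristic function of $G_0$. Fix $0<\tau_1<\tau(G_0)$ and a small $\eta>0$. Constants may depend on these choices.

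### B.1 | A direction that the error law can imitate

Choose a nonconstant ratio (3) that is real on the real line and holomorphic in a strip wider than $|\operatorname{Im}z|\le\tau_1$. Write $u_k=a_k+ib_k$ with $a_k,b_k$ real. Taking conjugates on the real line shows that the even and odd parts of the ratio are

$$
r_e(z)=\frac{\sum a_kw_ke^{i\alpha_kz}}{g(z)},\qquad r_o(z)=\frac{\sum ib_kw_ke^{i\alpha_kz}}{g(z)}.
$$

Both are real on the real line and holomorphic in the strip.

If $r_e$ is nonconstant, let $r=r_e-r_e(0)$, and define $G_\delta$ by changing the proportions to $w_k[1+\delta\{a_k-r_e(0)\}]$. Otherwise, let $r=zr_o$, and define $G_\delta$ by moving the effects to $\alpha_k+\delta b_k$.

In either case, for small $\delta$, we have $G_\delta\in\mathcal G$ and $W(G_\delta,G_0)\asymp\delta$. The remainder $R_\delta=g_\delta-g-\delta gr$ satisfies

$$
|R_\delta(t)|/t+|R_\delta'(t)|\le C\delta^2(1+t)^2\qquad(t>0). \tag{B1}
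$$

The function $r$ is even and vanishes at zero. Lemma A5 and Cauchy's estimate give

$$
|r(z)|+|zr'(z)|\le C|z|^2\qquad(|\operatorname{Im}z|\le\tau_1). \tag{B2}
$$

### B.2 | Approximation by a signed scale mixture

Set

$$
\Lambda=(1-\eta)\frac2\pi\log n,\qquad A=(\log n)^{3/4},\qquad \tau_2=(1-\eta)e^{-\eta}\tau_1.
$$

**Lemma B1.** *For large $n$, there is a real signed measure $\nu$ on $[0,\infty)$ with total mass zero and total variation at most $n^{1/2-\eta/4}$ such that $E=\varphi_\nu-r$ satisfies*

$$
|E(t)|+|tE'(t)|\le Ct^2(1+t)^2\big\{e^{-\Lambda\tau_2/t}+e^{-A\eta^2/2}\big\}\qquad(t>0).
$$

*Proof.* With $S=n^{\eta/8}$, define

$$
F(u)=r(e^u)\exp(-e^{2u}/S),\qquad k(u)=\frac{\sin(\Lambda u)}{\pi u}e^{-Au^2}.
$$

By (B2), $\|F\|_{L^1(\mathbb R)}\le CS$. We show that $(F*k)(\log t)$ is the required function $\varphi_\nu(t)$.

*Representation.* For $\operatorname{Re}s>0$, put $J(s)=k\{\tfrac12\log(2s)\}$. The argument of $k$ has imaginary part at most $\pi/4$ in modulus. The Gaussian decay in its real part gives

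$$
|J(s)|+|J'(s)|\le\frac{C\Lambda^2e^{\pi\Lambda/4+A}}{1+|s|}.
$$

Thus $J$ and $J'$ belong to the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, $J(s)=\int_0^\infty e^{-sv}j(v)\,dv$ for a real function $j$ with

$$
\|j\|_1\le C(\|j\|_2+\|vj\|_2)\le C\Lambda^2e^{\pi\Lambda/4+A}.
$$

Also $\int j=J(0+)=0$.

Since $k(\log t-u)=J(e^{-2u}t^2/2)$, integrating rescalings of $j$ against $F(u)\,du$ gives a measure $\nu$ with $\varphi_\nu(t)=(F*k)(\log t)$. It has total mass zero, and its total variation is at most

$$
CS\Lambda^2e^{\pi\Lambda/4+A}=n^{1/2-3\eta/8+o(1)}.
$$

*Error.* Fix $t=e^u$ and let $y=\min(1/2,\tau_1e^{-\eta}/t)$. Let $\Gamma_\pm$ follow the real axis from left to right, except that between $-\eta$ and $\eta$ they follow three sides of the rectangle of height $\pm y$.

Inside these rectangles, $|\operatorname{Im}(te^x)|\le\tau_1$ and $|\arg(te^x)|\le1/2$. There and on the real axis, (B2) gives

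$$
|F(u+x)|+|F'(u+x)|\le Ct^2e^{2\operatorname{Re}x}.
$$

Splitting the sine into exponentials and applying the residue theorem yields

$$
(F*k)(u)-F(u)=\sum_\pm\frac{\pm1}{2\pi i}\int_{\Gamma_\pm}F(u+x)\,e^{\pm i\Lambda x-Ax^2}\,\frac{dx}{x}.
$$

Since $A=o(\Lambda)$, the displaced horizontal segments contribute at most $Ct^2y^{-1}e^{-(1-\eta)\Lambda y}$. The vertical segments and the real tails contribute at most $Ct^2e^{-A\eta^2/2}$. The same estimates hold with $F'$ in place of $F$, and $t\varphi_\nu'(t)=(F'*k)(u)$.

Finally,

$$
|F(u)-r(t)|+|F'(u)-tr'(t)|\le Ct^4/S.
$$

Both $1/S$ and $e^{-(1-\eta)\Lambda/2}$ are smaller than $e^{-A\eta^2/2}$ for large $n$, which proves the bound. ∎

### B.3 | Two indistinguishable models

Take

$$
\delta=n^{-1/2}e^{(\Psi-\zeta/2)L_n}.
$$

Write the Jordan decomposition as $\nu=\nu_+-\nu_-$. Both parts have the same mass $a$, and $\delta a\le n^{-\eta/5}$ for large $n$. Define

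$$
\psi_\pm=1-\delta a+\delta\varphi_{\nu_\pm},\qquad
\varphi_1(t)=\varphi_{H_0}(t)\Big(1-\frac\omega2+\frac\omega2e^{-|t|}\Big).
$$

The Cauchy law is a normal scale mixture, and $(1-\omega/2)(1-\delta a)\ge1-\omega$. Hence both $\varphi_1\psi_+$ and $\varphi_1\psi_-$ correspond to laws in $\mathcal H(H_0,\omega)$. Also $G_\delta\in\mathcal G_n$.

Let $P_+$ and $P_-$ have characteristic functions $g\varphi_1\psi_+$ and $g_\delta\varphi_1\psi_-$. The difference of these functions is

$$
D=\varphi_1Q,\qquad Q=\delta gE-R_\delta+(g_\delta-g)(1-\psi_-).
$$

For $t>0$ we have

$$
|g_\delta-g|\le C\delta t,\qquad |g_\delta'-g'|\le C\delta(1+t),\qquad |1-\psi_-|+|t\psi_-'|\le2\delta a.
$$

Combining these bounds with (B1) and Lemma B1 gives

$$
|Q|/t+|Q'|\le C\delta(1+t)^4\big\{e^{-\Lambda\tau_2/t}+e^{-A\eta^2/2}\big\}.
$$

The inequality $xe^{-x/2}\le Ce^{-(1-\eta)^2x/2}$ for $x\ge0$ implies

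$$
\varphi_1(t)+|t\varphi_1'(t)|\le C\varphi_{H_0}\{(1-\eta)t\}.
$$

Using (4) to absorb polynomial factors, we obtain

$$
|D|+|D'|\le\frac{C\delta}{1+t}\left[\exp\Big\{-\frac{\Lambda\tau_2}{t}-b(1-\eta)^3t^\gamma\Big\}+e^{-A\eta^2/2}\right].
$$

Choose $\tau_1$ close to $\tau(G_0)$ and $\eta$ small. By (5) and $L_n=o(A)$, the bracket is at most $2e^{-(\Psi-\zeta/4)L_n}$ for all $t>0$ and large $n$.

Since $\varphi_{H_0}$ is integrable, $P_\pm$ have densities $p_\pm$. The Cauchy component ensures that $p_+(y)\ge c/(1+y^2)$, uniformly in $n$. Moreover, $D(0)=0$ and $D(-t)=\overline{D(t)}$, so $D$ belongs to the Sobolev space $H^1(\mathbb R)$. Plancherel's theorem gives

$$
\chi^2(P_-\,\|\,P_+)\le C\int(1+y^2)(p_+-p_-)^2\,dy
\le C\delta^2e^{-2(\Psi-\zeta/4)L_n}=o(1/n).
$$

The laws of the $2n$ observations under the two models are therefore at total variation distance $o(1)$. On the other hand,

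$$
W(G_\delta,G_0)\ge c\delta>2n^{-1/2}e^{(\Psi-\zeta)L_n}
$$

for large $n$. Le Cam's two-point inequality completes the proof. ∎
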